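\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fbin}{f_{\textup{bin}}}
\newcommand{\ford}{f_{\textup{ord}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf The Number of Exchanges Needed to Reform\\ an Allocation among Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that each of $n$ agents holds $s$ indivisible goods, and that the allocation is to be made envy-free up to one good (EF1) by exchanging pairs of goods.
For additive utilities and $s$ much larger than $n$, the worst case is known to take about $s(n-1)/2$ exchanges, because each exchange can deliver two goods at once.
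We ask whether this saving survives when the agents are many and the bundles are small, and show that it does not.
If $n\to\infty$ and $2\le s\le(\log n)^{o(1)}$, then the worst-case number of exchanges is $(1-o(1))(s-1)n$, even for binary utilities; this is twice the previous lower bound.
If the final allocation must be EF1 for all additive utilities consistent with the agents' rankings, then the same formula holds as $n\to\infty$ for every $s\ge2$.
Both results rest on a construction, based on randomness extractors, of digraphs without short cycles in which almost every vertex dominates some group, however the vertices are partitioned into groups of a given small size.
\end{abstract}

\section{Introduction}

How to divide indivisible goods among agents with different preferences is one of the central questions of fair division.
Since envy cannot always be avoided, a standard goal is \emph{envy-freeness up to one good (EF1)}: whatever envy an agent has towards another should vanish once a single good is taken out of the envied bundle \citep{LiptonMaMo04,Budish11}.

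Often the goods have already been distributed by the time fairness becomes a concern.
A university may have assigned a few course seats to each of its students, or a hospital a few shifts to each of its nurses.
Every change is then a disruption, and the number of goods per agent has to stay the same.
\citet{YuenIgKa25} modeled such situations by letting a central authority \emph{reform} the allocation through \emph{exchanges}, in each of which two agents swap one good for another.
They defined $f(n,s)$ as the worst-case number of exchanges needed to reach EF1 when each of $n$ agents with additive utilities starts with $s$ goods.
They proved that $f(n,s)=s(n-1)/2$ if $n$ divides $s$, and that this formula is asymptotically correct whenever $s$ is much larger than $n$.

In their worst-case instance, all but a $1/n$ fraction of the goods must move.
The factor $1/2$ appears because the authority can select an EF1 allocation in which any two agents owe each other equally many goods, so that every exchange brings \emph{two} goods to their destinations.
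In other words, it can arrange a double coincidence of wants.
The method requires each agent to send a good to every other agent, and it relies on cardinal comparisons between bundles.
In the examples above, however, there are far more agents than goods in a bundle, and the agents may report only rankings.
Can the authority still make a substantial share of the exchanges count twice?
Or can the preferences be such that \emph{every} EF1 allocation sends the goods around long cycles, where an exchange delivers essentially one good?

There is reason to expect the former.
To rule out short trading cycles, each agent must want the goods of only a restricted set of owners.
But the authority is free to assemble each bundle from unrelated owners, so that an agent finds little that she wants in any one bundle and is content with little herself.
We show that there are nevertheless preferences against which no way of assembling the bundles helps.

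\subsection{Our Results}

We describe the model in Section~\ref{sec:prelim}, where we also observe that $(s-1)n$ exchanges always suffice, even if only rankings are known.
The algorithm simulates round-robin and spends up to one exchange on each pick, with no regard for the good that is handed back.
Our main results say that this algorithm is asymptotically optimal in two settings.
Table~\ref{tab:results} gives an overview.

\begin{table}[tb]
\centering
\small
\begin{tabular}{c|c||c|c|c}
preferences & bundle size & lower bound & upper bound & reference\\ \hline\hline
cardinal & $s$ divisible by $n$ & $s(n-1)/2$ & $s(n-1)/2$ & \citeauthor{YuenIgKa25}\\ \hline
cardinal & $s<n$ & $(s-1)n/2$ & $s(n-2)+1$ & \citeauthor{YuenIgKa25}\\ \hline\hline
cardinal & $s\le(1-\delta)\log n$ & $(2/3-o(1))(s-1)n$ & $(s-1)n$ & Thm.~\ref{thm:tournament}\\ \hline
cardinal & $s\le(\log n)^{o(1)}$ & $(1-o(1))(s-1)n$ & $(s-1)n$ & Cor.~\ref{cor:main}\\ \hline
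ordinal & any $s$ & $(1-o(1))(s-1)n$ & $(s-1)n$ & Thm.~\ref{thm:ordinal}
\end{tabular}
\caption{Worst-case number of exchanges needed to reach EF1 for $n$ agents with $s\ge2$ goods each.
Asymptotics are for $n\to\infty$, logarithms are to base $2$, and $\delta\in(0,1)$ is a constant.
The cardinal lower bounds hold for binary utilities.
The upper bound in the last three rows is Proposition~\ref{prop:upper}.}
\label{tab:results}
\end{table}

In Section~\ref{sec:reduction}, we derive lower bounds from digraphs on the agents, where an arc from $i$ to $j$ means that $i$ wants the goods initially held by $j$.
We need a digraph with no short cycle such that, in any allocation, almost every agent wants all the goods of some bundle.
A random tournament has the second property when $s\le(1-\delta)\log n$, and it has no cycle of length two.
This gives a lower bound of $(2/3-o(1))(s-1)n$ in that range, which already exceeds $sn/2$ when $s\ge5$.

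In Section~\ref{sec:digraphs}, which is the technical core of the paper, we construct such digraphs with arbitrarily large girth.
The vertices are labeled by trees of symbols, and an arc indicates that a subtree of one label is a compressed copy of the other label.
The compression is done by randomness extractors, which remove any correlation that the authority may create within the bundles.

In Section~\ref{sec:worst}, we deduce that
\[
f(n,s)=(1-o(1))(s-1)n \qquad\text{when $n\to\infty$ and $2\le s\le(\log n)^{o(1)}$,}
\]
and in particular for every fixed $s\ge 2$.
For these parameters, this asymptotically answers the question of \citet{YuenIgKa25} on tightening their bounds when $n$ does not divide $s$.
The lower bound uses binary utilities, and it remains valid if one-way transfers are allowed in addition to exchanges.
In the same range, we obtain the tight bound $(1-o(1))(s-k)n$ for envy-freeness up to $k<s$ goods.
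Finally, we show that if only rankings are available, then the worst case is $(1-o(1))(s-1)n$ as $n\to\infty$, uniformly in $s$.
Hence, when there are many agents and $n$ divides $s$, knowing the cardinal utilities halves the worst-case number of exchanges.

\subsection{Additional Related Work}

The closest work to ours is that of \citet{YuenIgKa25}, whose bounds on $f(n,s)$ are, to our knowledge, the best published ones.
Their upper bound uses the algorithm of \citet{BiswasBa18} for EF1 under cardinality constraints.
\citet{IgarashiKaSu24} and \citet{FrankSu26} studied exchanges between two given EF1 allocations, with fairness required along the way.
The former authors expressed the distance between two allocations through cycle decompositions, and our Lemma~\ref{lem:cycles} uses the same standard idea.
Other papers let goods move one at a time.
\citet{ChandramouleeswaranNiRa25} considered restoring EF1 from a nearly EF1 allocation, and \citet{BredereckDeIn26} examined the complexity of reaching fairness with few reallocations.
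\citet{KonevPoDe26} bounded the number of goods that must move after a change in the utilities.
Their repair procedure for lexicographic utilities runs one round of round-robin, much as our Proposition~\ref{prop:upper} runs $s-1$ rounds.
The number of goods moved determines the number of exchanges only up to a factor of two, and this factor is our subject.

A vertex of a digraph \emph{dominates} a set if it has an arc to every member of the set.
\citet{Erdos63} showed that all small sets are dominated in a random tournament, and Theorem~\ref{thm:tournament} adapts his argument.
Motivated by well-supported Nash equilibria, \citet{AnbalaganHuLo15} used a theorem of \citet{Haight73} to construct digraphs of arbitrarily large girth in which every set of a prescribed size is dominated.
Their theorem suggested our approach, but its conclusion does not suffice here.
It provides one dominating vertex for each bundle, and these vertices could form a negligible fraction of the agents.
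We need almost every agent to dominate a bundle, and we achieve this by a different construction.

Extractors were introduced by \citet{NisanZu96}.
Their existence by the probabilistic method, their connection with samplers \citep{Zuckerman97}, and the hybrid argument for extracting from several sources in turn are all standard; see the survey by \citet{Vadhan12}.
We include a proof of the version that we use.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$, and $\log$ denotes the logarithm to base $2$.
There is a set $N=[n]$ of $n\ge2$ agents and a set $M$ of $sn$ goods, where $s\ge2$.
An \emph{allocation} $\cA=(A_1,\dots,A_n)$ partitions the goods into possibly empty \emph{bundles}, one for each agent.
It is \emph{$s$-balanced} if every bundle has size $s$.
Agent $i$ has a utility $u_i(g)\ge0$ for each good $g$, and her utility for a set of goods is the sum of her utilities for its members.
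The utilities are \emph{binary} if every $u_i(g)$ is $0$ or $1$.
For a positive integer $k$, an allocation $\cA$ is \emph{EF$k$} if for all $i,j\in N$ there is a set $G\subseteq A_j$ with $|G|\le k$ and $u_i(A_i)\ge u_i(A_j\setminus G)$.

In an \emph{exchange}, two agents each give one good to the other.
In a \emph{transfer}, one agent gives a good to another and receives nothing.
Let $f(n,s)$ be the maximum, over all utilities and all $s$-balanced initial allocations, of the minimum number of exchanges that lead to an EF1 allocation.
Let $\fbin(n,s)$ be the same maximum over binary utilities.
We state the known bounds for comparison; our proofs do not depend on them.

\begin{theorem}[\citealp{YuenIgKa25}]\label{thm:known}
Let $r$ be the remainder of $s$ modulo $n$.
If $r=0$, then $\fbin(n,s)=f(n,s)=s(n-1)/2$.
Otherwise,
\[
\frac{s(n-1)}{2}-\frac{n-r}{2}\le\fbin(n,s)\le f(n,s)\le\frac{s(n-1)}2+\frac{r(n-3)}2+1 .
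\]
\end{theorem}

For $s<n$, the two bounds are $(s-1)n/2$ and $s(n-2)+1$.

We also consider the case where each agent $i$ reports only a strict ranking $\succ_i$ of the goods.
A utility function $u_i$ is \emph{consistent} with $\succ_i$ if $g\succ_i g'$ implies $u_i(g)\ge u_i(g')$.
An allocation is \emph{ordinally EF1} if it is EF1 for all consistent utilities; this notion is also known as SD-EF1 \citep{AzizFrSh24}.
Let $\ford(n,s)$ be the maximum, over all rankings and all $s$-balanced initial allocations, of the minimum number of exchanges that lead to an ordinally EF1 allocation.
Since every utility function is consistent with some ranking, we have $\fbin(n,s)\le f(n,s)\le\ford(n,s)$.

The following proposition supplies all of our upper bounds.
It rests on the observation that the last rounds of round-robin need not be carried out.

\begin{proposition}\label{prop:upper}
Let $1\le k<s$.
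Given the agents' rankings and an $s$-balanced allocation, one can find in polynomial time at most $(s-k)n$ exchanges after which the allocation is EF$k$ for all consistent utilities.
In particular, $f(n,s)\le\ford(n,s)\le(s-1)n$.
\end{proposition}

\begin{proof}
Initially, all goods are unmarked.
In each of $s-k$ rounds, the agents take turns in the order $1,\dots,n$.
On her turn, an agent selects her highest-ranked unmarked good.
If another agent holds it, she obtains it in exchange for any unmarked good of her own; she has such a good because fewer than $s$ of her goods are marked.
The selected good is then marked and never moves again.
This takes at most $(s-k)n$ exchanges.

Consider distinct agents $i$ and $j$, and let $a_t$ and $b_t$ be the goods that they select in round $t$.
Agent $j$ ends up with $b_1,\dots,b_{s-k}$ and $k$ unmarked goods; let $b_{s-k+1}$ be one of the latter.
For each $t\in[s-k]$, the good $b_{t+1}$ was unmarked when $i$ selected $a_t$, so $a_t\succ_i b_{t+1}$.
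Hence, $i$ does not envy $j$ once $b_1$ and the other $k-1$ unmarked goods are removed from $j$'s bundle.
\end{proof}

For a digraph, we write $i\to j$ if there is an arc from $i$ to $j$.
A digraph has \emph{girth at least $\ell$} if it has no closed directed walk of length between $1$ and $\ell-1$, where a loop counts as a walk of length $1$.

\section{From Digraphs to Lower Bounds}\label{sec:reduction}

In this section, we identify two properties of a digraph that together force many exchanges.
Fix an $s$-balanced initial allocation $\cA$ and a digraph $D$ with vertex set $N$.
The \emph{owner} of a good $g$, denoted by $o(g)$, is the agent who holds $g$ in $\cA$; it does not change when $g$ moves.
Agent $i$ \emph{wants} $g$ if $i\to o(g)$ in $D$.
The binary utilities \emph{induced} by $D$ are given by $u_i(g)=1$ if $i$ wants $g$, and $u_i(g)=0$ otherwise.

\subsection{Girth and Domination}

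The first property is large girth.
It ensures that delivering a wanted good costs almost a full exchange.

\begin{lemma}\label{lem:cycles}
Suppose that $D$ has girth at least $\ell$.
Let $\cB$ be an allocation in which $p$ goods are wanted by the agents holding them.
Then, every sequence of exchanges and transfers from $\cA$ to $\cB$ has length at least $(1-1/\ell)p$.
\end{lemma}

\begin{proof}
Consider such a sequence, and let $\tau$ be its length.
For each transfer, add a new dummy good to the initial bundle of the recipient, and replace the transfer by an exchange with this dummy good.
The sequence now consists of $\tau$ exchanges, and the real goods move as before.

Give every good a separate place in its initial bundle, and let an exchange swap the contents of two places.
At any time, let $\pi(g)$ be the good whose initial place is occupied by $g$, so that $g$ is held by agent $o(\pi(g))$.
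The permutation $\pi$ starts as the identity.
Each exchange multiplies it by a transposition and so changes its number of cycles by one.
At the end, therefore,
\[
\tau\ge\sum_{C}(|C|-1),
\]
where $C$ ranges over the cycles of $\pi$, including fixed points.

Let $p_C$ be the number of real goods in $C$ that are wanted by their final holders.
If $p_C<|C|$, then $|C|-1\ge p_C$.
If $p_C=|C|$, then $o(\pi(g))\to o(g)$ for every $g\in C$, so $D$ has a closed walk of length $|C|$.
In this case, $|C|\ge\ell$ and $|C|-1\ge(1-1/\ell)p_C$.
Summing over all cycles gives the lemma.
\end{proof}

The second property ensures that many wanted goods have to be delivered.
Given an allocation of some or all of the goods, we say that an agent is \emph{$t$-exposed} if some bundle, possibly her own, contains at least $t$ goods that she wants.
In an allocation that is EF$k$ for the induced utilities, every $t$-exposed agent holds at least $t-k$ goods that she wants.
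We would thus like almost all agents to be $s$-exposed in every allocation.
It is convenient to express this in terms of the owners of the goods in a random bundle.

\begin{definition}\label{def:dominating}
A digraph on $N$ is \emph{$(s,\varepsilon)$-dominating} if the following holds.
Let $I_1,\dots,I_s$ be any jointly distributed random elements of $N$ such that $\Pr[I_r=j]\le s/n$ for all $r\in[s]$ and $j\in N$.
Then, all but at most $\varepsilon n$ vertices $i$ satisfy
\[
\Pr[\,i\to I_r\text{ for all }r\in[s]\,]>0 .
\]
\end{definition}

The variables $I_1,\dots,I_s$ may be dependent in any way, which reflects the authority's freedom to compose the bundles.
We state the next lemma for subsets of the goods, as this will be needed for ordinal preferences.

\begin{lemma}\label{lem:exposed}
Suppose that $D$ is $(s',\varepsilon)$-dominating, and let $1\le t\le s'$.
Let $M'\subseteq M$ contain exactly $t$ goods of each owner.
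Then, in every allocation of $M'$, whatever its bundle sizes, at least $(1-\varepsilon)n$ agents are $t$-exposed.
\end{lemma}

\begin{proof}
Within each bundle, form as many disjoint groups of $t$ goods as possible.
At most $t-1$ goods of each bundle are left over, so the groups cover at least $tn-(t-1)n=n$ goods.
Choose a group uniformly at random, and list its goods in a uniformly random order as $g_1,\dots,g_t$.
Let $I_r=o(g_r)$ for $r\le t$, and $I_r=I_t$ for $t<r\le s'$.
Each $g_r$ is uniform over the covered goods, so $\Pr[I_r=j]\le t/n\le s'/n$ for all $r$ and $j$.
By Definition~\ref{def:dominating}, all but at most $\varepsilon n$ agents want every good of some group.
\end{proof}

\subsection{Bundles of Logarithmic Size}

As a first application, we take $D$ to be a random tournament.
Its girth is only three, but it works for bundles of size almost $\log n$.
Here we verify the exposure of the agents directly.

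\begin{theorem}\label{thm:tournament}
Let $\delta\in(0,1)$ be fixed.
For all sufficiently large $n$ and all $2\le s\le(1-\delta)\log n$,
\[
\fbin(n,s)\ge\frac23\left(1-\frac1{\log n}\right)(s-1)n .
\]
\end{theorem}

\begin{proof}
Let $a=\lfloor n/(2\log n)\rfloor$ and $b=\lceil n/(2s^2)\rceil$.
Form $D$ by orienting each pair of distinct agents independently and uniformly at random.
A \emph{configuration} consists of pairwise disjoint sets $Q,O_1,\dots,O_b\subseteq N$ with $|Q|=a$ and $1\le|O_c|\le s$ for all $c\in[b]$.
It is \emph{bad} if no agent in $Q$ dominates any of the sets $O_c$.

For a fixed configuration, the $ab$ events ``$i$ dominates $O_c$'' with $i\in Q$ and $c\in[b]$ depend on disjoint sets of pairs, and each has probability at least $2^{-s}\ge n^{\delta-1}$.
Hence, the configuration is bad with probability at most
\[
\exp(-ab\,n^{\delta-1})\le\exp\bigl(-\Omega(n^{1+\delta}/\log^3n)\bigr).
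\]
There are at most $(b+2)^n\le n^n$ configurations for large $n$, so we can fix a tournament $D$ with no bad configuration.

We claim that in every $s$-balanced allocation, fewer than $a$ agents fail to be $s$-exposed.
Otherwise, let $Q$ be a set of $a$ such agents.
The goods owned by $Q$ lie in at most $sa\le n/2$ bundles, so at least $n/2$ bundles contain none of them.
Each bundle has an owner in common with at most $s^2$ bundles, including itself.
We can therefore greedily select $b$ bundles whose sets of owners $O_1,\dots,O_b$ are disjoint from each other and from $Q$.
These sets and $Q$ form a bad configuration, a contradiction.

Now, take the utilities induced by $D$.
Any EF1 allocation reached by exchanges is $s$-balanced, so at least $(n-a)(s-1)$ of its goods are wanted by their holders.
Since a tournament has girth at least $3$, the theorem follows from Lemma~\ref{lem:cycles}.
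\end{proof}

For $s\ge5$ in this range and large $n$, the bound exceeds $sn/2$.
Consequently, there are instances in which EF1 cannot be reached unless some good is exchanged more than once.

\section{Dominating Digraphs of Large Girth}\label{sec:digraphs}

To replace the constant $2/3$ by $1$, we need to exclude cycles of every bounded length.
This section is devoted to the following theorem.

\begin{theorem}\label{thm:digraph}
Let $s,\ell\ge2$ and $n$ be integers with $\log n\ge s^{\ell(\ell+3)}$.
Then, there exists a digraph on $n$ vertices that has girth at least $\ell$ and is $(s,6s^{-\ell})$-dominating.
\end{theorem}

We first describe a simpler construction, in the spirit of de Bruijn digraphs, that almost works.
Label each vertex by a complete $s$-ary tree with $\ell$ levels and a symbol at every node.
Draw an arc from $v$ to $y$ if $y$, with its last level deleted, is one of the $s$ subtrees below the root of $v$.
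Any $s$ labels are then dominated by a common label.
Moreover, going around a cycle of length less than $\ell$ copies the root symbol of a label to another node of the same label.
Over a large alphabet, few labels have such a repetition, and we can delete their outgoing arcs.

The difficulty is that the authority can correlate the labels within a bundle.
For instance, it can put together labels that have the same root symbol and differ on the next level.
Such a bundle is dominated only by the rare labels in which all children of the root carry the same symbol.
To overcome this, we let the alphabets shrink rapidly with the depth, and replace the copy of a symbol by one of a few possible hashes of it.
A symbol is so much longer than the hashes at the greater depths that it remains unpredictable given all of them, and this will make the hashes almost independent.
At the same time, the number of possible hashes is so small that the argument against short cycles still applies.

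\subsection{Extractors}

The \emph{statistical distance} between random variables $X$ and $X'$ on the same finite set is $\Delta(X,X')=\max_E\,(\Pr[X\in E]-\Pr[X'\in E])$.
It satisfies the triangle inequality, and it is unchanged if the same independent random variable is appended to both arguments.
The following lemma provides our hash functions.

\begin{lemma}\label{lem:extractor}
Let $\Sigma$ and $\Sigma'$ be nonempty finite sets, let $\eta>0$, and let $K$ be an integer with $2\eta^2K\ge\ln|\Sigma|+1$.
There exists a function $h\colon\Sigma\times[K]\to\Sigma'$ with the following property.
Let $X$ and $H$ be jointly distributed random variables such that $X\in\Sigma$, $\Pr[X=x]\le\gamma/|\Sigma|$ for all $x\in\Sigma$, and $H$ takes at most $R$ values.
Let $J\in[K]$ and $U\in\Sigma'$ be uniform, and each independent of $(X,H)$.
Then,
\[
\Delta\bigl((H,h(X,J)),\,(H,U)\bigr)\le\eta+\frac{\gamma R\,|\Sigma'|}{|\Sigma|}.
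\]
\end{lemma}

\begin{proof}
Choose the values of $h$ independently and uniformly at random.
For $S\subseteq\Sigma'$, call $x\in\Sigma$ \emph{$S$-heavy} if
\[
\frac{|\{j\in[K]\mid h(x,j)\in S\}|}{K}>\frac{|S|}{|\Sigma'|}+\eta .
\]
Fix $S$.
By Hoeffding's inequality, each $x$ is $S$-heavy with probability at most $\exp(-2\eta^2K)\le1/(e|\Sigma|)$, and these events are independent for different $x$.
The probability that at least $|\Sigma'|$ elements are $S$-heavy is thus at most $|\Sigma|^{|\Sigma'|}(e|\Sigma|)^{-|\Sigma'|}=e^{-|\Sigma'|}$.
As there are only $2^{|\Sigma'|}$ sets $S$, we can fix $h$ such that for every $S$, fewer than $|\Sigma'|$ elements are $S$-heavy.

Let $E$ be any set of pairs.
For each value $z$ of $H$, let $S_z=\{x'\in\Sigma'\mid(z,x')\in E\}$.
Let $F$ be the set of elements that are $S_z$-heavy for some $z$.
Then $|F|\le R|\Sigma'|$, so $\Pr[X\in F]\le\gamma R|\Sigma'|/|\Sigma|$.
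Conditioned on $(X,H)=(x,z)$ with $x\notin F$, the probability that $h(x,J)\in S_z$ is at most $|S_z|/|\Sigma'|+\eta$.
It follows that
\[
\Pr[(H,h(X,J))\in E]\le\mathbb{E}\left[\frac{|S_H|}{|\Sigma'|}\right]+\eta+\Pr[X\in F].
\]
The expectation equals $\Pr[(H,U)\in E]$, which proves the lemma.
\end{proof}

\subsection{Construction}

Let $s$, $\ell$, and $n$ be as in Theorem~\ref{thm:digraph}, and set
\[
T=s^\ell,\qquad \eta=T^{-2},\qquad K=T^{\ell+6}.
\]
For $d\in\{0,\dots,\ell-1\}$, let $\Sigma_d$ be an alphabet of size $2^{T^{\ell+2-d}}$.
Thus,
\begin{equation}\label{eq:sizes}
|\Sigma_d|=|\Sigma_{d+1}|^T\quad\text{for }d\le\ell-2,\qquad\text{and}\qquad|\Sigma_d|\ge2^{T^3}\quad\text{for all }d.
\end{equation}
We have $2\eta^2K=2T^{\ell+2}\ge\ln|\Sigma_d|+1$.
For each $d\le\ell-2$, we may therefore fix a function $h_d\colon\Sigma_d\times[K]\to\Sigma_{d+1}$ as in Lemma~\ref{lem:extractor}.

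Let $W$ be the set of words over $[s]$ of length at most $\ell-1$; these are the nodes of the tree.
We denote the empty word by $\varnothing$, the length of a word $w$ by $|w|$, and the word formed by the letter $r$ followed by $w$ by $rw$.
Note that $|W|=(s^\ell-1)/(s-1)<T$.
The set of \emph{labels} is
\[
V=\prod_{w\in W}\Sigma_{|w|}.
\]
Since $|V|\le|\Sigma_0|^T=2^{T^{\ell+3}}\le n$, we can give each vertex $i\in N$ a label $\lambda(i)\in V$ so that every label is used at most $\lceil n/|V|\rceil\le2n/|V|$ times.

For labels $v,y$ and $r\in[s]$, we say that $v$ \emph{records $y$ in position $r$} if
\[
v_{rw}\in\{h_{|w|}(y_w,j)\mid j\in[K]\}\qquad\text{for every word $w$ with $|w|\le\ell-2$.}
\]
For $x\in\Sigma_0$, let $P_d(x)\subseteq\Sigma_d$ be the set of symbols that can be obtained by hashing $x$ repeatedly.
That is, $P_0(x)=\{x\}$ and $P_{d+1}(x)=\{h_d(x',j)\mid x'\in P_d(x),\ j\in[K]\}$.
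A label $v$ is \emph{degenerate} if $v_w\in P_{|w|}(v_\varnothing)$ for some nonempty word $w\in W$.

Finally, define the digraph $D$ on $N$ by letting $i\to j$ if and only if $\lambda(i)$ is not degenerate and $\lambda(i)$ records $\lambda(j)$ in some position.

\subsection{Analysis}

We establish three lemmas about this construction, beginning with its girth.

\begin{lemma}\label{lem:girth}
The digraph $D$ has girth at least $\ell$.
\end{lemma}

\begin{proof}
Suppose that $D$ has a closed walk of length $c$, where $1\le c\le\ell-1$.
Let $v^1,\dots,v^c,v^{c+1}=v^1$ be the labels along the walk, where $v^a$ records $v^{a+1}$ in position $r_a$.
Let $x=v^1_\varnothing$, and let $w_a=r_ar_{a+1}\cdots r_c$, with $w_{c+1}=\varnothing$.
We show by downward induction on $a$ that
\[
v^a_{w_a}\in P_{c+1-a}(x).
\]
For $a=c+1$, this holds because $v^{c+1}=v^1$.
For $a\le c$, the word $w_{a+1}$ has length $c-a\le\ell-2$ and $w_a=r_aw_{a+1}$.
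Hence $v^a_{w_a}=h_{c-a}(v^{a+1}_{w_{a+1}},j)$ for some $j\in[K]$, which gives the inductive step.
The case $a=1$ shows that $v^1$ is degenerate.
This is impossible, since a vertex with a degenerate label has no outgoing arc.
\end{proof}

Next, we check that little is lost by excluding the degenerate labels.

\begin{lemma}\label{lem:degenerate}
At most $|V|/T$ labels are degenerate.
\end{lemma}

\begin{proof}
Let $v$ be a uniformly random label, and let $w\in W$ be nonempty.
The symbol $v_w$ is uniform and independent of $v_\varnothing$, and $|P_{|w|}(v_\varnothing)|\le K^{\ell-1}$.
By \eqref{eq:sizes} and a union bound over $w$, the label is degenerate with probability at most $TK^{\ell-1}2^{-T^3}$.
Since $\ell^2+5\ell-4\le4^\ell\le T^2$ and $T\le2^T$, we have
\[
T^2K^{\ell-1}=T^{\ell^2+5\ell-4}\le T^{T^2}\le2^{T^3}.
\]
The probability is therefore at most $1/T$.
\end{proof}

The key lemma states that no dependence among $s$ nearly uniform labels can prevent most labels from recording them all.

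\begin{lemma}\label{lem:record}
Let $Y^1,\dots,Y^s$ be jointly distributed random labels with $\Pr[Y^r=y]\le2s/|V|$ for all $r\in[s]$ and $y\in V$.
Then, all but at most $2|V|/T$ labels $v$ satisfy
\begin{equation}\label{eq:record}
\Pr[\,v\text{ records }Y^r\text{ in position }r\text{ for all }r\in[s]\,]>0 .
\end{equation}
\end{lemma}

\begin{proof}
We define a random label $Z$.
Choose $Z_\varnothing\in\Sigma_0$ uniformly, and choose $J_w\in[K]$ uniformly for every nonempty $w\in W$.
All of these choices are independent of each other and of $(Y^1,\dots,Y^s)$.
Set
\[
Z_{rw}=h_{|w|}(Y^r_w,J_{rw})\qquad\text{for all $r\in[s]$ and all words $w$ with $|w|\le\ell-2$.}
\]
In every outcome, $Z$ records $Y^r$ in position $r$ for all $r$.
Hence, every label in the support of $Z$ satisfies \eqref{eq:record}.
The fraction of labels outside this support is at most the statistical distance between $Z$ and a uniform label, so it suffices to bound this distance by $2/T$.

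List the nonempty words of $W$ as $w_1,\dots,w_p$ in \emph{non-increasing} order of length, and note that $p\le T-1$.
For $0\le a\le p$, let $H_a=(Z_{w_1},\dots,Z_{w_a})$.
Let $\Delta_a$ be the statistical distance between $H_a$ and a uniform element of $\Sigma_{|w_1|}\times\dots\times\Sigma_{|w_a|}$, so that $\Delta_0=0$.

Fix $a\in[p]$, and write $w_a=rw$ and $d=|w|$.
We apply Lemma~\ref{lem:extractor} to $h_d$ with $X=Y^r_w$, $H=H_{a-1}$, and $J=J_{w_a}$, using the following facts.
\begin{itemize}
\item Exactly $|V|/|\Sigma_d|$ labels have any given symbol at $w$.
Thus $\Pr[X=x]\le2s/|\Sigma_d|$ for all $x$, and we may take $\gamma=2s$.
\item Each of $w_1,\dots,w_{a-1}$ has length at least $d+1$.
Thus $H_{a-1}$ takes at most $R=|\Sigma_{d+1}|^{a-1}$ values.
\item The pair $(X,H_{a-1})$ is determined by $Y^1,\dots,Y^s$ and $J_{w_1},\dots,J_{w_{a-1}}$.
Thus $J_{w_a}$ is independent of it.
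\end{itemize}
Let $U\in\Sigma_{d+1}$ be uniform and independent of everything else.
By the lemma, together with \eqref{eq:sizes} and the inequalities $a\le T-1$ and $2s\le T$,
\[
\Delta\bigl(H_a,(H_{a-1},U)\bigr)
\le\eta+\frac{2s\,|\Sigma_{d+1}|^{a}}{|\Sigma_{d+1}|^{T}}
\le\frac1{T^2}+\frac{T}{2^{T^3}}
\le\frac2{T^2}.
\]
The distance between $(H_{a-1},U)$ and the uniform distribution is $\Delta_{a-1}$, so the triangle inequality yields $\Delta_a\le\Delta_{a-1}+2/T^2$.
It follows that $\Delta_p\le2/T$.
Since $Z_\varnothing$ is uniform and independent of $H_p$, the distance between $Z$ and a uniform label is also at most $2/T$.
\end{proof}

We can now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:digraph}]
By Lemma~\ref{lem:girth}, the digraph $D$ has girth at least $\ell$.
Let $I_1,\dots,I_s$ be as in Definition~\ref{def:dominating}, and let $Y^r=\lambda(I_r)$.
For every label $y$,
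\[
\Pr[Y^r=y]\le\frac{2n}{|V|}\cdot\frac sn=\frac{2s}{|V|}.
\]
By Lemmas~\ref{lem:degenerate} and~\ref{lem:record}, at most $3|V|/T$ labels are degenerate or violate \eqref{eq:record}.
These labels are carried by at most $6n/T=6s^{-\ell}n$ vertices.
For every other vertex $i$, it holds with positive probability that $i\to I_r$ for all $r\in[s]$.
\end{proof}

\section{Worst-Case Bounds}\label{sec:worst}

We now return to allocations and show that Proposition~\ref{prop:upper} is asymptotically tight, first for cardinal utilities and small bundles, and then for rankings and bundles of any size.

\subsection{General and Binary Utilities}

Our lower bound uses a single instance for all of the notions EF$k$.
It also allows transfers, so the final allocation need not be balanced.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $s\ge2$.
There exist binary utilities for $n$ agents and an $s$-balanced allocation $\cA$ such that for every $1\le k<s$, any sequence of exchanges and transfers from $\cA$ to an EF$k$ allocation has length at least
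\[
\left(1-8\sqrt{\frac{\log s}{\log\log n}}\right)(s-k)n .
\]
\end{theorem}

\begin{proof}
Let $\beta=\sqrt{\log s/\log\log n}$ and $\ell=\lfloor1/(\sqrt2\,\beta)\rfloor$.
If $\ell<5$, then $8\beta>8/(5\sqrt2)>1$ and there is nothing to prove.
Assume that $\ell\ge5$.
Then
\[
s^{\ell(\ell+3)}\le s^{2\ell^2}\le s^{1/\beta^2}=\log n
\qquad\text{and}\qquad
6s^{-\ell}\le6\cdot2^{-\ell}\le1/\ell .
\]
By Theorem~\ref{thm:digraph}, there is an $(s,1/\ell)$-dominating digraph $D$ on $N$ of girth at least $\ell$.
Take any $s$-balanced allocation $\cA$, along with the utilities induced by $D$.

Let $\cB$ be an EF$k$ allocation.
By Lemma~\ref{lem:exposed} with $M'=M$ and $t=s'=s$, at least $(1-1/\ell)n$ agents are $s$-exposed in $\cB$.
Each of them holds at least $s-k$ goods that she wants.
By Lemma~\ref{lem:cycles}, any sequence from $\cA$ to $\cB$ has length at least
\[
(1-1/\ell)^2(s-k)n\ge(1-2/\ell)(s-k)n .
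\]
Finally, $\ell\ge1/(2\sqrt2\,\beta)$, and so $2/\ell\le8\beta$.
\end{proof}

Together with Proposition~\ref{prop:upper}, this determines the worst case asymptotically whenever $\log s=o(\log\log n)$.

\begin{corollary}\label{cor:main}
If $n\to\infty$ and $2\le s\le(\log n)^{o(1)}$, then both $f(n,s)$ and $\fbin(n,s)$ equal $(1-o(1))(s-1)n$.
More generally, for such $n$ and $s$ and any $1\le k<s$, the worst-case number of exchanges needed to reach an EF$k$ allocation from an $s$-balanced allocation is $(1-o(1))(s-k)n$.
\end{corollary}

For a fixed accuracy $\varepsilon>0$, Theorem~\ref{thm:main} covers a polylogarithmic range: we have $\fbin(n,s)\ge(1-\varepsilon)(s-1)n$ whenever $2\le s\le(\log n)^{\varepsilon^2/64}$.
Comparing with Theorem~\ref{thm:known}, we also see that the number of exchanges per good depends on which parameter grows first:
\[
\lim_{n\to\infty}\lim_{s\to\infty}\frac{f(n,s)}{sn}=\frac12,
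\qquad\text{whereas}\qquad
\lim_{s\to\infty}\lim_{n\to\infty}\frac{f(n,s)}{sn}=1 .
\]

\subsection{Ordinal Preferences}

By Theorem~\ref{thm:known}, some restriction on $s$ is necessary in Corollary~\ref{cor:main}.
With rankings alone, the restriction disappears.
The reason is that we can arrange the goods in layers on whose order all agents agree.
An ordinally EF1 allocation must then be fair within each layer, and so a large bundle behaves like many small ones.

\begin{theorem}\label{thm:ordinal}
Let $\ell\ge5$ be an integer, and suppose that $\log n\ge\ell^{\ell(\ell+3)}$.
Then, for every $s\ge2$,
\[
(1-3/\ell)(s-1)n\le\ford(n,s)\le(s-1)n .
\]
In particular, $\ford(n,s)=(1-o(1))(s-1)n$ as $n\to\infty$, uniformly in $s$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}.
For the lower bound, apply Theorem~\ref{thm:digraph} with both parameters equal to $\ell$.
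Since $6\ell^{-\ell}\le1/\ell$, we obtain an $(\ell,1/\ell)$-dominating digraph $D$ on $N$ of girth at least $\ell$.
Fix an $s$-balanced allocation $\cA$, and define the wanted goods with respect to $D$ and $\cA$.

Let $q=\lceil s/\ell\rceil$, and write $s=t_1+\dots+t_q$ with $1\le t_c\le\ell$ for all $c$.
Partition $M$ into \emph{layers} $M_1,\dots,M_q$, where $M_c$ contains $t_c$ goods of each owner.
Every agent ranks $M_1$ first, then $M_2$, and so on.
Within each layer, she ranks the goods that she wants above the others.
The rankings are otherwise arbitrary.

Let $\cB=(B_1,\dots,B_n)$ be an ordinally EF1 allocation.
If $S$ is a prefix of agent $i$'s ranking, then the utility function that equals $1$ on $S$ and $0$ elsewhere is consistent with her ranking.
Hence,
\begin{equation}\label{eq:prefix}
|B_i\cap S|\ge|B_j\cap S|-1\qquad\text{for all }j\in N.
\end{equation}
Fix $c\in[q]$, and let $M_{<c}=M_1\cup\dots\cup M_{c-1}$.
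This set is a prefix of every ranking, so by \eqref{eq:prefix}, the numbers $|B_i\cap M_{<c}|$ for $i\in N$ differ by at most one.
Their sum is divisible by $n$, so they are all equal.

Apply Lemma~\ref{lem:exposed} to the allocation $(B_1\cap M_c,\dots,B_n\cap M_c)$ of $M_c$, with $s'=\ell$ and $t=t_c$.
At least $(1-1/\ell)n$ agents are $t_c$-exposed in this allocation.
For such an agent $i$, let $S$ consist of $M_{<c}$ and the goods of $M_c$ that she wants.
This is a prefix of her ranking, and all bundles contain equally many goods of $M_{<c}$.
By \eqref{eq:prefix}, the bundle $B_i$ therefore contains at least $t_c-1$ goods of $M_c$ that $i$ wants.

Summing over the layers, we find that at least $(1-1/\ell)(s-q)n$ goods are wanted by their holders in $\cB$.
Since $q-1=\lfloor(s-1)/\ell\rfloor$, we have $s-q\ge(1-1/\ell)(s-1)$.
By Lemma~\ref{lem:cycles}, the number of exchanges needed to reach $\cB$ from $\cA$ is at least
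\[
(1-1/\ell)^3(s-1)n\ge(1-3/\ell)(s-1)n . \qedhere
\]
\end{proof}

For two agents, the optimal procedure of \citet{YuenIgKa25} uses only rankings, so $\ford(2,s)=f(2,s)$.
In contrast, Theorems~\ref{thm:known} and~\ref{thm:ordinal} show that $\ford(n,s)/f(n,s)\to2$ when $n\to\infty$ and $s$ is a multiple of $n$.
The use of cardinal information in their general procedure is thus unavoidable for large $n$.

\section{Conclusion and Future Work}

We have shown that when many agents hold few goods each, the worst-case number of exchanges needed to reach EF1 is asymptotically $(s-1)n$, so that almost nothing can be gained from the fact that an exchange moves two goods.
With many agents, the same holds for all bundle sizes if only rankings are known.

Our cardinal bound is asymptotically tight for $s\le(\log n)^{o(1)}$, and we have not determined how far beyond this range it persists.
In particular, we do not know whether the constant $2/3$ in Theorem~\ref{thm:tournament} is optimal when $s$ is proportional to $\log n$.
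Our construction also needs a very large number of agents, and it would be interesting to find the smallest order of an $(s,\varepsilon)$-dominating digraph of a given girth.
For ordinal preferences, a natural next step is to determine how $\ford(n,s)$ grows with $s$ for a fixed $n\ge3$, and to find the smallest number of agents for which rankings are less useful than utilities.

\end{document}
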